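# Universality of Spurious Local Minima in Symmetric Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric CP decomposition is usually computed by fitting all of its rank-one terms at once by least squares. For an orthogonally decomposable tensor and a single term, every local minimizer is known to be a true factor. In this paper, we fit an order-3 tensor of rank $r$ with exactly $r$ terms, and we prove that the landscape is universal. Every real algebraic set defined over the integers appears as an isolated set of spurious local minimizers, for every orthogonally decomposable tensor of sufficiently large rank. In particular, there are strict local minimizers that are flat to an order exponential in $r$, and testing whether a local minimizer is strict is coNP-hard even for the identity tensor. We also construct spurious local minimizers with positive definite Hessian for all $r\ge51$. These exist with high probability for random tensors on $\mathbb R^n$ as well, whenever $51\le r=o(n^2/\log n)$.

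**AMS subject classifications:** 15A69, 90C26, 14P05

**Key words:** Symmetric tensor decomposition, CP decomposition, spurious local minima, universality, random tensors.

## 1 Introduction

The least squares approximation of a matrix by matrices of low rank has no spurious local minima. A basic question about the canonical polyadic (CP) decomposition is how much of this survives for tensors. The natural first cases are tensors with orthogonal factors and tensors with random factors. In this paper we treat both, for symmetric tensors of order 3.

We begin with some notation. Vectors in $\mathbb R^n$ are identified with linear forms, and symmetric tensors with cubic forms. Thus $z^3=z^{\otimes3}$, the product $z^2h$ is the symmetrization of $z\otimes z\otimes h$, and any basis of $\mathbb R^n$ may serve as a list of variables. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean and spectral norms, and $dP(u)[h]$ for a directional derivative. Let
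$$\mathcal A=\sum_{i=1}^r x_i^3,\qquad \mathcal A_I=\sum_{i\in I}x_i^3\quad\text{for } I\subseteq[r]=\{1,\dots,r\}.$$
We call $\mathcal A$ *orthogonally decomposable* of rank $r$ if the $x_i$ are nonzero and mutually orthogonal.

The approximation of $\mathcal A$ by $s$ symmetric rank-one terms is the problem
$$\min_{Z=(z_1,\dots,z_s)} f(Z)=\frac16\|\mathcal A-\Phi(Z)\|_F^2,\qquad \Phi(Z)=\sum_{j=1}^s z_j^3. \tag{1.1}$$
A local minimizer is *spurious* if it is not global, and *nondegenerate* if its Hessian is positive definite. For $s\ge r$ the global minimum is zero.

Most landscape results concern one vector at a time. Cai, Liu and Wang [5] classify the critical points of (1.1) for $s=1$ and orthogonal factors. They show that the local minimizers are exactly the $x_i$, and that a suitably initialized gradient descent finds the largest one; see also Anandkumar et al. [1]. Ge and Ma [8] and Kileel, Klock and Pereira [9] study one-vector objectives for random factors. In practice all terms are often optimized together [10]. Ge et al. [7] observe, for order 4, that stochastic gradient descent on the reconstruction error can stall, and they analyze a different objective. Wang et al. [17] construct a spurious local minimizer, which is not strict, for a specially designed tensor. For the identity tensor $\sum_i e_i^3$ and $s=r$, Arjevani et al. [2] report numerical stopping points whose Hessians are approximately positive semidefinite. Arjevani and Vinograd [3] then construct families of critical points rigorously. Apart from the global minimizers these are saddles, some of third order, and their index grows with the loss.

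To our knowledge, these works leave open whether (1.1) with $s=r$ has even one strict spurious local minimizer for orthogonal or random factors. Our contribution has three parts. Section 2 constructs nondegenerate spurious minimizers from the subspaces of a finite vector space. Section 3 contains the main result, that the spurious minimizers realize every real algebraic set defined over $\mathbb Z$. Its central step is proved in Section 4. Finally, Section 5 shows that nondegenerate spurious minimizers persist for random factors, up to a logarithmic factor below the generic rank, which is about $n^2/6$.

## 2 Landscape of the least squares model for orthogonal tensors

In this section, we give the basic construction. It spends many terms on an exact and locally unique representation of a few factors.

**Theorem 2.1** (Nondegenerate Spurious Minimizers)**.** *For every $s\ge51$ there is an integer $k\le\min\{s-35,\,15\sqrt s\}$ with the following property. If $\mathcal A$ is orthogonally decomposable and $I\subseteq[r]$ has $k$ elements, then (1.1) has a nondegenerate local minimizer $Z$ with $\Phi(Z)=\mathcal A_I$. In particular, nondegenerate spurious minimizers exist whenever $s=r\ge51$.*

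For the identity tensor and $s=r$, these points have loss at least $(1-15r^{-1/2})f(0)$ and no descent direction. So the relation between loss and index observed in [3] does not extend to all critical points.

Put $J_ZH=\sum_j z_j^2h_j$ for $H=(h_1,\dots,h_s)$, and $\mathcal R=\mathcal A-\Phi(Z)$. Then
$$df(Z)[H]=-\langle\mathcal R,J_ZH\rangle,\qquad d^2f(Z)[H,H]=3\|J_ZH\|_F^2-2\Big\langle\mathcal R,\sum_j z_jh_j^2\Big\rangle. \tag{2.1}$$
We call a family of linear forms $Z$ *rigid* if $J_Z$ is injective. This is Terracini's classical condition. It is unaffected by rescaling the $z_j$ or by a linear change of variables.

**Lemma 2.1.**

1. *Let $z_j(v,w)$ be linear forms such that the $z_j(v,0)$ are rigid in the variables $v$. If $\sum_j z_j^2h_j(v,w)$ has degree at most one in $v$, then all $h_j=0$. In particular, the $z_j$ are rigid, and a union of rigid families in disjoint variables is rigid.*
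2. *If $b\ge4$ and all $a_i\ne0$, then $v_1,\dots,v_b,\sum_i a_iv_i$ is rigid.*

*Proof.* 1. The terms of degree three in $v$ give $h_j(v,0)=0$. The terms of degree two then give $\sum_j z_j(v,0)^2h_j(0,w)=0$. Fixing $w$ and multiplying by $v_1$ shows $h_j(0,w)=0$.

2. We may take $a_i=1$. Suppose $\sum_i v_i^2h_i+(\sum_i v_i)^2h=0$. The squarefree monomials show that any three coefficients of $h$ sum to zero. Hence $h=0$, and then each $h_i=0$. □

Let $q$ be a prime power and $D\ge4$. The subspaces of $\mathbb F_q^D$ of dimension one and two are its *points* and *lines*. Introduce a variable $c$ and one variable $v_p$ for each point, and attach to a subspace $F$ the linear form
$$y_F=c+\sum_{p\subseteq F}v_p .$$
Call $F$ *small* if $\dim F\le2$, and *large* if $\dim F\ge D-1$.

**Lemma 2.2.** *The $y_F$ with $F$ large are a basis of the linear forms. Moreover, there are nonzero rationals $\nu_F$, depending only on $q$, $D$ and $\dim F$, such that*
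$$\sum_{F\text{ small or large}}\nu_F\,y_F^3=0. \tag{2.2}$$

*Proof.* There are as many hyperplanes as points. For hyperplanes $F$, the forms $y_{\mathbb F_q^D}-y_F=\sum_{p\not\subseteq F}v_p$ have a Gram matrix with diagonal entries $q^{D-1}$ and all other entries $q^{D-1}-q^{D-2}$. This matrix is positive definite, so these forms span all the $v_p$. The first claim follows.

A uniformly random subspace of dimension $k$ contains a given subspace of dimension $j$ with probability
$$\prod_{i=0}^{j-1}\frac{q^k-q^i}{q^D-q^i}.$$
The points in a cubic monomial span at most three dimensions. Hence the average of $y_F^3$ over $\dim F=k$ is a polynomial of degree at most three in $q^k$. Its divided difference at the five nodes $1,q,q^2,q^{D-1},q^D$ vanishes, which is (2.2). □

**Lemma 2.3.** *In the Fano plane $\mathbb F_2^3$, let a real number $w(L,p)$ be given for each line $L$ and each point $p$ off $L$. Suppose that*
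$$w(ab,p)+w(ap,b)+w(bp,a)=0$$
*for all noncollinear points $a,b,p$. Then $w=0$.*

*Proof.* Fix $p$ and two lines $\{p,a,a'\}$, $\{p,b,b'\}$. The four lines that miss $p$ are $ab,ab',a'b,a'b'$, and the hypothesis gives
$$w(ab,p)+w(a'b',p)=w(ab',p)+w(a'b,p).$$
The three choices of two lines through $p$ give all three pairings of these four lines. Therefore $w(L,p)=\omega(p)$ does not depend on $L$. Any two points miss a common line, so the hypothesis makes $\omega$ constant, and then zero. □

*Proof of Theorem 2.1.* Take $q=2$ and put $v_0=c$, so that the variables are indexed by the vectors of $\mathbb F_2^D$. We first show that the $y_F$ with $F$ small are rigid.

Suppose $\sum_F y_F^2h_F=0$, and put $W_G=\sum_{F\supseteq G}h_F$, with all sums over small subspaces. Let $W_G(p)$ be the coefficient of $v_p$ in $W_G$. The tensor entry with index $(a,b,p)$ gives
$$W_{\langle a,b\rangle}(p)+W_{\langle a,p\rangle}(b)+W_{\langle b,p\rangle}(a)=0 .$$
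Lemma 2.3 yields $W_L(p)=0$ for every line $L$ and $p\notin L$. If $L=\{0,a,b,p\}$, the entries $(a,a,b)$ and $(0,a,b)$ give
$$W_{\langle a\rangle}(b)=-2W_L(a),\qquad W_L(0)=2W_L(a)+2W_L(b).$$
By symmetry $W_L(a)=W_L(b)=W_L(p)$, and the entry $(a,b,p)$ shows that this value is zero. Thus $W_L=0$, and $W_{\langle a\rangle}(b)=0$ for $b\ne0,a$. The entries $(a,a,a)$, $(a,a,0)$, $(a,0,0)$ and $(0,0,0)$ remove the remaining coefficients in turn. So all $W_G$ vanish, and so do all $h_F$.

The number of small subspaces is
$$s_D=2^D+\frac{(2^D-1)(2^D-2)}6=\frac{(2^D+1)(2^D+2)}6 .$$
Absorb the weights of (2.2) by real cube roots, and change variables. Then the sum of the cubes of any $2^D$ independent vectors is also the sum of the cubes of a rigid family of $s_D$ vectors in their span.

Since $s_4=51$ and $s_{D+1}<4s_D$, we can write $s$ greedily as a sum of numbers $s_D$, each used at most three times, and at most 50 ones. Use $2^D$ factors for each summand $s_D$, and one factor, kept as it is, for each one. The total number $k$ of factors is at most $s-35$. If $D$ is the largest index used, then also
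$$k\le3(2^{D+1}-16)+50\le6\sqrt{6s}+2\le15\sqrt s .$$
By Lemma 2.1 we obtain a rigid $Z$ with $\Phi(Z)=\mathcal A_I$. Each $z_j$ is orthogonal to the factors outside $I$. Hence (2.1) gives $df(Z)=0$ and $d^2f(Z)[H,H]=3\|J_ZH\|_F^2>0$ for $H\ne0$. □

**Example 2.1.** For $\mathbb F_2^4$, identity (2.2) is Möbius inversion on the subspace lattice [12]:
$$\sum_{\dim F=3}y_F^3-y_{\mathbb F_2^4}^3=2\sum_{\dim F=2}y_F^3-8\sum_{\dim F=1}y_F^3+64c^3 .$$
It writes a sum of 16 independent cubes rigidly as a sum of 51 cubes.

## 3 Spurious minimizers realize every real algebraic set

We now describe what other sets of local minimizers can occur. Call a system $g=(g_e)$ of polynomials in $t\in\mathbb R^k$ *elementary* if

- each $g_e$ is multilinear, has nonzero coefficients $\pm1$, and involves between one and three unknowns;
- different $g_e$ involve different sets of unknowns;
- each unknown occurs in at most three of the $g_e$.

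Every finite system of integer polynomial equations can be put in this form. Evaluate its polynomials step by step. Give each step a new unknown $t_i$ and one of the equations $t_i=1$, $t_i=\pm t_a$, $t_i=t_a+t_b$ or $t_i=t_at_b$, with $a\ne b$. Pass repeatedly used values along chains of copies, and set a fresh copy of each result to zero. The new unknowns are polynomials in the old ones, so the two real zero sets are polynomially isomorphic.

**Theorem 3.1** (Universality)**.** *There is an absolute constant $C_0$ such that the following holds. Let $g$ be an elementary system in $k$ unknowns, with real zero set $M$. Let $\mathcal A$ be any orthogonally decomposable tensor of rank $r\ge C_0k$, and let $s=r$. Then there are a number $f_0>0$ and an injective affine map $t\mapsto Z_t$ such that*
$$c_1\big(\|g(t)\|^2+\|W\|_F^2\big)\le f(Z_t+W)-f_0\le c_2\big(\|g(t)\|^2+\|W\|_F^2\big) \tag{3.1}$$
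*for all $W$ normal to the affine space $\{Z_t\}$ with $\|W\|_F\le c_3$. The constants $c_1,c_2,c_3>0$ can be chosen uniformly for $t$ in any bounded set.*

*In particular, $\{Z_t:t\in M\}$ consists of spurious local minimizers, and it is a union of connected components of the critical set of $f$.*

Theorems of this kind go back to Mnëv [11], and Vakil [15] proved them for many moduli spaces. Shitov [13] encodes polynomial systems in tensor rank problems, by building a tensor for each system. In Theorem 3.1 the tensor carries no information about $g$. A single function $f$ contains all systems of size up to $r/C_0$ at once, in different parts of its domain.

**Corollary 3.1.** *Let $s=r$.*

1. *There is an absolute $c>0$ such that, for every orthogonally decomposable tensor of large rank $r$, the function $f$ has a strict spurious local minimizer $Z_0$ and a regular curve $Z(\tau)$ with $Z(0)=Z_0$ and $f(Z(\tau))-f(Z_0)=O(|\tau|^{2^{cr}})$.*
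2. *For $\mathcal A=\sum_{i=1}^re_i^3$, it is coNP-hard to decide whether a given local minimizer of $f$ is strict. The input is the minimizer, with entries in a fixed real number field.*

*Proof.* For the first claim, use the equations $t_i'=t_i$ and $t_{i+1}=t_it_i'$ for $i<l$, together with $t_l=0$, where $l$ is proportional to $r$. Then $M=\{0\}$. On the curve $t_i=t_i'=\tau^{2^{i-1}}$ we have $\|g\|^2=\tau^{2^l}$.

For the second, take an instance of one-in-three satisfiability without negations, which is NP-complete [6]. Impose $t_a^2=t_at_0$ for each variable and $t_a+t_b+t_d=t_0$ for each clause. This homogeneous system has a nonzero real solution exactly when the instance is satisfiable. After making it elementary, we see that $Z_0$ is strict exactly when the instance is unsatisfiable. The construction below produces $Z_0$ in polynomial time. □

For $s=1$, the function $f$ is strongly convex near each local minimizer [5]. The first claim shows that for $s=r$ even a growth exponent polynomial in $r$ is impossible.

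The proof of Theorem 3.1 has two stages. The first shows that free rank-one terms can be tied together so that they evaluate an arbitrary cubic form.

**Theorem 3.2** (Simulation Stage)**.** *Let $P$ be a cubic form in $\xi\in\mathbb R^l$ with integer coefficients. For every sufficiently large $s$ there are $m<s-l$ and linear forms $z=(z_1,\dots,z_s)$ in $(v,\xi)\in\mathbb R^m\times\mathbb R^l$ such that*

1. *$\sum_j z_j(v,\xi)^3=\sum_{i=1}^m v_i^3+P(\xi)$, and $\xi\mapsto z(0,\xi)$ is injective;*
2. *if linear forms $h_j(v)$ satisfy $\sum_j z_j(v,0)^2h_j(v)=0$, then $h(v)\in z(0,\mathbb R^l)$ for all $v$.*

*Suppose that $B$ bounds the absolute values of the coefficients of $P$ and the number of monomials containing any one variable. Then $s\ge C_Bl$ suffices, and $z$ is computable in polynomial time over a real number field depending only on $B$.*

*Proof.* See Section 4. □

Property 2 also holds for constant vectors $h$, since we can multiply them by $v_1$. The second stage chooses the form $P$.

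**Theorem 3.3** (Encoding Stage)**.** *Let $g$ be an elementary system in $k$ unknowns. There are an integer cubic form $P$ in $17k$ variables, with $B$ bounded absolutely, linearly independent cubic forms $Q_e$ in $u\in\mathbb R^{15k}$, and tuples $\Xi_t$ of $17k$ linear forms in $u$, depending affinely and injectively on $t$, such that*
$$P(\Xi_t)=\sum_\ell u_\ell^3+\sum_e g_e(t)Q_e. \tag{3.2}$$
*Moreover, let $\Delta$ be a tuple of linear forms in $u$ and any further variables. If $dP(\Xi_t)[\Delta]\in\operatorname{span}\{Q_e\}$, then $\Delta=\Xi_\tau-\Xi_0$ for some $\tau\in\mathbb R^k$.*

*Proof.* Divide the $u_\ell$ into $3k$ groups of five, and call the group sums $\alpha_i,\beta_i,\gamma_i$, $i\in[k]$. Let $Q_e$ be a cubic monomial in the $\alpha_i$ that involves exactly the indices occurring in $g_e$. These monomials are distinct. With $2k$ more variables $\phi_i,\psi_i$, put
$$P(u,\phi,\psi)=\sum_\ell u_\ell^3+\sum_i\gamma_i(\alpha_i\psi_i-\beta_i\phi_i)+\sum_e g_e\Big(\frac{\phi_1}{\alpha_1},\dots,\frac{\phi_k}{\alpha_k}\Big)Q_e .$$
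This is a cubic form because the $g_e$ are multilinear, and $B$ is bounded because $g$ is elementary. The tuple $\Xi_t=(u,(t_i\alpha_i)_i,(t_i\beta_i)_i)$ satisfies (3.2).

Let $\Delta=(u',\phi',\psi')$ be as in the statement. As new variables in place of $u$, take the group sums and four members $w$ of each group. Then $dP(\Xi_t)[\Delta]$ equals $3\sum_\ell u_\ell^2u_\ell'$ plus terms of degree at most one in $w$. When the group sums vanish, the $u_\ell$ form a rigid family in $w$ by Lemma 2.1. Part 1 of that lemma gives $u'=0$. What remains is
$$\sum_i\gamma_i(\alpha_i\psi_i'-\beta_i\phi_i')+\sum_i\chi_i(\alpha)\phi_i'\in\operatorname{span}\{Q_e\},$$
for certain quadratic forms $\chi_i$.

Let $\tau_i$ be the coefficient of $\beta_i$ in $\psi_i'$. The monomials divisible by $\beta_i\gamma_i$ give $\phi_i'=\tau_i\alpha_i$. The monomials divisible by $\alpha_i\gamma_i$ then give $\psi_i'=\tau_i\beta_i$. □

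*Proof of Theorem 3.1.* Apply Theorem 3.2 with $s=r$ to the form of Theorem 3.3. Since $m+15k<r$, we can identify the variables $v,u$ with the factors $x_i$ in a proper subset $I\subset[r]$. Complete them to a basis of $\mathbb R^n$, and let $w$ now denote all variables other than $v$. Define $Z_t=z(v,\Xi_t)$. Then
$$\Phi(Z_t)=\mathcal A_I+\sum_e g_e(t)Q_e .$$

We claim that $J_{Z_t}H\in\operatorname{span}\{Q_e\}$ forces $H=Z_\tau-Z_0$ for some $\tau$. Differentiating property 1 of Theorem 3.2 gives
$$3\sum_j z_j(v,\xi)^2z_j(0,\eta)=dP(\xi)[\eta]. \tag{3.3}$$
The terms of $J_{Z_t}H$ of degree three in $v$ vanish, so $h(v,0)\in z(0,\mathbb R^l)$ by property 2. By (3.3), this part of $H$ contributes only terms of degree one in $v$. The terms of degree two therefore give $\sum_jz_j(v,0)^2h_j(0,w)=0$, and so $h(0,w)\in z(0,\mathbb R^l)$ as well. Thus $H=z(0,\Delta)$ for a tuple of linear forms $\Delta$, and $3J_{Z_t}H=dP(\Xi_t)[\Delta]$. Theorem 3.3 proves the claim.

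It follows that the linear map $(\lambda,W)\mapsto\sum_e\lambda_eQ_e+3J_{Z_t}W$, with $W$ normal to $\{Z_t\}$, is injective. By compactness its singular values are bounded above and below for bounded $t$. Since
$$\Phi(Z_t+W)-\mathcal A_I=\sum_e g_e(t)Q_e+3J_{Z_t}W+O(\|W\|_F^2),$$
the squared norm of the left side is comparable to $\|g(t)\|^2+\|W\|_F^2$ for small $W$. The vectors of $Z_t$ are orthogonal to the factors outside $I$. Hence, with $W=(w_1,\dots,w_r)$,
$$6f(Z_t+W)=\|\mathcal A-\mathcal A_I\|_F^2+\|\Phi(Z_t+W)-\mathcal A_I\|_F^2-2\sum_{i\notin I}\sum_j\langle x_i,w_j\rangle^3 .$$
The last sum is $O(\|W\|_F^3)$. This proves (3.1) with $f_0=\frac16\|\mathcal A-\mathcal A_I\|_F^2>0$.

Finally, a polynomial has finitely many critical values. Every critical point close enough to $Z_t$, $t\in M$, therefore has value $f_0$, and lies in the copy of $M$ by (3.1). So that copy is open and closed in the critical set. □

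## 4 Proof of Theorem 3.2

We use the following relation between cubic forms $P'$ and $P$ on vector spaces $V'$ and $V$. Write $P'\succeq P$ if there are subspaces $0\ne U\subseteq E\subseteq V'$ and a linear surjection $\pi:E\to V$ with kernel $U$ such that

(a) $P'=P\circ\pi$ on $E$;

(b) every linear map $h:U\to V'$ with $dP'(u)[h(u)]=0$ for all $u\in U$ has its range in $E$.

Condition (b) also applies to constant vectors $h$, which we can multiply by a nonzero linear form on $U$. Steps 1–4 show that a sum of cubes of independent variables is $\succeq P$.

**Step 1.** We show that $\succeq$ is transitive and respects direct sums.

Let $P''\succeq P'$ through $(U',E',\pi')$, and $P'\succeq P$ through $(U,E,\pi)$. We use the spaces $\pi'^{-1}(U)=U'\oplus U_1$ and $\pi'^{-1}(E)$, and the map $\pi\pi'$. Condition (a) is clear.

Let $h$ satisfy the equation in (b) on $U'\oplus U_1$. Restricting to $U'$ gives $h(U')\subseteq E'$. For $u'\in U'$ and $u_1\in U_1$, the equation therefore reads
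$$dP''(u'+u_1)[h(u_1)]+dP'(\pi'u_1)[\pi'h(u')]=0 .$$
Its part of degree two in $u'$ is $dP''(u')[h(u_1)]=0$, so $h(u_1)\in E'$. The equation becomes
$$dP'(\pi'u_1)[\pi'h(u_1)]+dP'(\pi'u_1)[\pi'h(u')]=0 .$$
The two terms vanish separately, and $\pi':U_1\to U$ is an isomorphism. Hence $\pi'h(u_1)$ and $\pi'h(u')$ lie in $E$, as required.

Adding the same form in new variables to both sides clearly preserves $\succeq$. Direct sums now follow from transitivity.

**Step 2.** We build a block that holds one unknown and makes it available several times.

Fix $D\ge4$. We claim that there are nonzero reals $a_1,\dots,a_{18}$ such that, for each $d\le D/2$, a sum of cubes of independent variables is $\succeq$ the form
$$\zeta^3+\sum_{i=1}^d\sum_{\ell=1}^{18}w_{i\ell}^3\quad\text{on the subspace}\quad\sum_{\ell=1}^{18}a_\ell w_{i\ell}=\zeta,\quad i=1,\dots,d. \tag{4.1}$$
We call each tuple $(w_{i\ell})_\ell$ a *wire*.

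Use Lemma 2.2 with $q=16$. Choose lines $L_1,\dots,L_d$ whose sum is direct, and call their points *marked*. Every other line has at most two marked points. Let $\mathcal F$ consist of all small and large subspaces except the zero subspace, the marked points and the $L_i$. Put
$$P'(\theta)=\sum_{F\in\mathcal F}\nu_F\theta_F^3,\qquad E=\{(y_F(c,v))_{F\in\mathcal F}\}.$$
After rescaling, $P'$ is a sum of cubes. By Lemma 2.2, both $(c,v)$ and the large coordinates $\theta_F$ are coordinate systems on $E$. Let $\pi$ record $c$ and the marked $v_p$, and let $U$ be its kernel.

By (2.2), the restriction of $P'$ to $E$ is $-\sum\nu_Fy_F^3$, summed over the omitted subspaces. Each $L_i$ has 17 points, and $\sum_{p\subseteq L_i}y_p-y_{L_i}=16c$. Taking cube roots of the weights gives (4.1) and proves (a).

For (b), note that $dP'(u)$ vanishes on $E$ when $u\in U$. So we may subtract from $h$ a linear map into $E$ and assume that its large coordinates vanish. After absorbing the weights we have
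$$\sum_{p\text{ unmarked}}v_p^2h_p+\sum_{L\ne L_1,\dots,L_d}\Big(\sum_{p\subseteq L,\ p\text{ unmarked}}v_p\Big)^2h_L=0 .$$
For distinct unmarked points $a,b,p$, the coefficient of $v_av_bv_p$ gives
$$h_{ab}(p)+h_{ap}(b)+h_{bp}(a)=0. \tag{4.2}$$

Every noncollinear triple of unmarked points lies in a Fano subplane with no marked point. To see this, represent the points by vectors $a,b,p$. Choose $\beta,\gamma\in\mathbb F_{16}\setminus\{0\}$ uniformly and independently, and take the $\mathbb F_2$-span of $a,\beta b,\gamma p$. Each of its four other points, conditionally on one of $\beta,\gamma$, is uniform over 15 points of a line through an unmarked vertex. Such a line has at most two marked points. So the subplane contains a marked point with probability at most $8/15<1$.

Lemma 2.3 now gives $h_L(p)=0$ for all unmarked $p$ off $L$. Each remaining line has at least 15 unmarked points, so (4.2) for collinear triples gives $h_L=0$. Then all $h_p=0$, which proves (b).

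**Step 3.** We connect blocks so as to impose linear equations.

Let $V$ be the solution space of finitely many nonzero equations $\sum_j b_{ej}\zeta_j=0$ with nonnegative integer coefficients. By doubling, assume that all $b_{ej}$ are even. For each $j$ take a block (4.1) with unknown $\zeta_j$ and $\sum_e b_{ej}$ wires, using the same $D$ throughout. We claim that the direct sum $P'$ of these blocks is $\succeq\big(\sum_j\zeta_j^3\big)\big|_V$.

Assign $b_{ej}$ wires of block $j$ to equation $e$, and arrange the wires of each equation in a cycle, which has even length. Match the coordinates of consecutive wires index by index, using $\ell\le9$ and $\ell\ge10$ alternately. Every wire coordinate is matched exactly once. Let $E$ be the subspace on which matched coordinates are opposite, and let $\pi$ record $\zeta$.

On $E$ the cubes of the wire coordinates cancel, so (a) holds. Summing the constraints in (4.1) around a cycle gives its equation. Conversely, if $\zeta\in V$, we can choose the half sums $\sum_{\ell\le9}a_\ell w_\ell$ and $\sum_{\ell\ge10}a_\ell w_\ell$ successively around each cycle, and the equation closes the cycle. Thus $\pi(E)=V$.

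For $u\in U=\ker\pi$ we have
$$dP'(u)[h]=3\sum_{\{w,w'\}\text{ matched}}w(u)^2\,(h_w+h_{w'}).$$
Choose one form $w$ from each matched pair, and restrict these forms to the subspace of $U$ on which all half sums vanish. They split into families of nine forms in eight variables, as in Lemma 2.1(2), with disjoint variables. By Lemma 2.1(1) they are rigid on $U$. So the equation in (b) forces $h_w+h_{w'}=0$ for every pair, which means that $h$ maps into $E$.

**Step 4.** We obtain every integer cubic form $P$.

Apply the identity
$$24xyz=(x+y+z)^3+(x-y-z)^3+(-x+y-z)^3+(-x-y+z)^3$$
to each monomial of $P$, with its coefficient absorbed into $x$. This gives $24P=\sum_i\lambda_i(\xi)^3$ for integer linear forms $\lambda_i$.

Introduce unknowns $\zeta_i=\lambda_i(\xi)$ and $\zeta_a^{\pm}=\pm\xi_a$. The sum of all their cubes is $24P$. They range over the space defined by $\zeta_a^++\zeta_a^-=0$ and $\zeta_i-\lambda_i(\zeta^+)=0$. Replacing $-\zeta_a^+$ by $\zeta_a^-$ where needed makes all coefficients nonnegative. The factor 24 is removed by rescaling $\xi$. By Steps 1–3,
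$$\sum_{j=1}^N\theta_j^3\succeq P\quad\text{for some }N. \tag{4.3}$$

**Step 5.** We put (4.3) in the required form.

Let $(U,E,\pi)$ realize (4.3), and let $m=\dim U$. Choose $m$ of the $\theta_j$ that form a coordinate system on $U$, and call their negatives $v_1,\dots,v_m$. Then $v$ and $\xi=\pi(\theta)$ are coordinates on $E$. Let $z_j(v,\xi)$ be the other $s=N-m$ coordinates. Condition (a) gives property 1. For property 2, extend $h$ by zeros in the chosen coordinates and apply (b).

The forms $z_j(v,0)$ span all linear forms in $v$, since their cubes sum to $\sum_iv_i^3$. Hence $s\ge m$. Now append $l$ copies of Example 2.1 in new variables $v$, so that $s-m\ge35l>l$. Then append single new variables until $s$ has any desired larger value. By Lemma 2.1(1) and the version of property 2 for constant vectors, these additions preserve both properties.

If $B$ is fixed, there are $O(l)$ blocks, each with a bounded number of wires. So $D$ can be fixed, and $N=O(l)$. The construction uses only linear algebra over the field generated by finitely many fixed real cube roots. This proves the last assertion. □

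## 5 Random tensors

In this section, we remove orthogonality. Write $X=(x_1,\dots,x_r)$. We assume that the true decomposition is well conditioned, in the sense that $J_X$ is bounded below; compare [4]. We also assume that 51 of the factors interact weakly with all others.

**Theorem 5.1** (Well Conditioned Decompositions)**.** *For all $\sigma>0$ and $\kappa\ge1$ there is $\varepsilon>0$ with the following property. Suppose that $r\ge51$, that $1\le\|x_i\|\le\kappa$, and that $\|J_XH\|_F\ge\sigma\|H\|_F$ for all $H$. Suppose also that*
$$\mu\|X\|\le\varepsilon,\qquad\text{where}\quad\mu=\max_{i\le51,\ j\ne i}|\langle x_i,x_j\rangle| .$$
*Then (1.1) with $s=r$ has a nondegenerate local minimizer with $f>4$.*

*Proof.* Constants $c,C$ depend only on $\sigma$ and $\kappa$. Note that $\mu\le\varepsilon$. Let $Z^0$ consist of the 51 vectors that Example 2.1 assigns to $x_1,\dots,x_{16}$, followed by $x_{52},\dots,x_r$. Its residual is $\mathcal R=\sum_{i=17}^{51}x_i^3$. Write $J_0=J_{Z^0}$.

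We first bound $J_0$ below. For the 51 vectors belonging to $e_1,\dots,e_{16}$, the components of $H$ in $\mathbb R^{16}$ and in each further coordinate have orthogonal images. Their lower bound is therefore independent of $n$. For small $\varepsilon$, the vectors $x_1,\dots,x_{16}$ are the images of $e_1,\dots,e_{16}$ under a linear map with singular values in $[1/2,2\kappa]$. So the first 51 blocks of $J_0$ have a uniform lower bound. The other blocks have lower bound $\sigma$. For the cross terms we use
$$\langle z^2h,x^2h'\rangle=\tfrac13\langle z,x\rangle^2\langle h,h'\rangle+\tfrac23\langle z,x\rangle\langle z,h'\rangle\langle h,x\rangle. \tag{5.1}$$
Here $|\langle z,x\rangle|\le C\mu$, so by Cauchy–Schwarz the cross terms total at most $C\mu\|X\|\,\|H\|_F^2$. Hence $\|J_0H\|_F\ge c\|H\|_F$ for small $\varepsilon$.

For $17\le i\le51$ and all $j$ we have $|\langle x_i,z_j^0\rangle|\le C\mu$. Also $\|Z^0\|\le C\|X\|$. Therefore
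$$|\langle\mathcal R,J_0H\rangle|\le C\varepsilon\|H\|_F,\qquad\Big|\Big\langle\mathcal R,\sum_jz_j^0h_j^2\Big\rangle\Big|\le C\varepsilon\|H\|_F^2. \tag{5.2}$$

Consider the ellipsoid of points $Z=Z^0+W$ with $\|J_0W\|_F\le\delta\le1$. On it $\|W\|_F\le C\delta$, and expanding the powers gives
$$\|\Phi(Z)-\Phi(Z^0)\|_F\le C\delta,\qquad\|(J_Z-J_0)H\|_F\le C\delta\|H\|_F .$$
By (2.1) and (5.2), we get $d^2f(Z)[H,H]\ge2\|J_0H\|_F^2$ throughout the ellipsoid when $\delta$ and $\varepsilon$ are small. On its boundary,
$$f(Z)\ge f(Z^0)-C\varepsilon\delta+\delta^2>f(Z^0),$$
provided that $\varepsilon$ is small compared with $\delta$. So the minimum over the ellipsoid is interior and nondegenerate. Its residual has norm at least $\|\mathcal R\|_F-C\delta>5$, since $\|\mathcal R\|_F^2\ge35-C\varepsilon$. □

**Theorem 5.2** (Random Factors)**.** *Fix $\kappa\ge1$. Let $x_i=\rho_iu_i$, where $1\le\rho_i\le\kappa$ and the $u_i$ are independent and uniform on the unit sphere of $\mathbb R^n$. If $51\le r=o(n^2/\log n)$, then with probability tending to one as $n\to\infty$, problem (1.1) with $s=r$ has a nondegenerate spurious local minimizer.*

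*Proof.* With probability tending to one, $\mu\le C\sqrt{\log n/n}$ and $\|X\|\le C(1+\sqrt{r/n})$; for the latter see [16, Theorem 5.39]. Thus $\mu\|X\|\to0$. It remains to show that $\sigma=1/2$ is admissible, and for this we may take $\rho_i=1$. We adapt the decoupling proof of [16, Theorem 5.62] to blocks.

Let $\Pi$ be the orthogonal projection onto the traceless symmetric tensors, a space of dimension at least $n^3/6$. Put $V_ih=\Pi(u_i^2h)$. For the trace map $(\operatorname{tr}\mathcal T)_k=\sum_i\mathcal T_{iik}$, we have
$$I-\Pi=\frac3{n+2}\operatorname{tr}^*\operatorname{tr},\qquad\|\operatorname{tr}(u_i^2h)\|\le\|h\| .$$
Together with (5.1), this gives
$$\Big(\frac13-\frac3n\Big)I\preceq V_i^*V_i\preceq I,\qquad\|V_i^*V_j\|\le|\langle u_i,u_j\rangle|+\frac3n .$$
The traceless tensors are an irreducible representation of $O(n)$. Hence $\mathbb EV_iV_i^*$ is a scalar on them, and its trace shows that this scalar is at most $6/n^2$.

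Let $\Gamma$ be the matrix with blocks $V_i^*V_j$ for $i\ne j$ and zero diagonal blocks. Averaging over a uniformly random subset $T\subseteq[r]$ gives
$$\mathbb E\|\Gamma\|\le4\max_T\mathbb E\|V_T^*V_{T^c}\|,\qquad V_T=(V_i)_{i\in T}.$$
We use the matrix Chernoff bound [14, Theorem 1.1]. If $Y_i$ are independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$, then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le d\,2^{-t/b}\qquad\text{for }t\ge6\Big\|\sum_i\mathbb EY_i\Big\| .$$
Replacing a summand by zero when its norm exceeds $b$ only lowers its mean. Fix $T$. Three applications give the following bounds outside an event of probability $O(n^{-10})$.

- The summands $V_jV_j^*$, $j\notin T$, give $\|V_{T^c}\|^2\le C\log n$.
- For each $i\in T$, condition on $u_i$ and truncate the summands $V_i^*V_jV_j^*V_i$, $j\notin T$, at $C\log n/n$. By spherical concentration, no truncation occurs outside the exceptional event. This gives $\|V_i^*V_{T^c}\|^2\le\beta:=C(r/n^2+\log^2n/n)$.
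- Condition on $(u_j)_{j\notin T}$ and truncate the summands $V_{T^c}^*V_iV_i^*V_{T^c}$, $i\in T$, at $\beta$. With the previous two bounds, this gives $\|V_T^*V_{T^c}\|^2\le C(r/n^2+\beta)\log n=o(1)$.

On the exceptional event we still have $\|V_T^*V_{T^c}\|\le r\le n^2$. Hence $\mathbb E\|\Gamma\|\to0$. With probability tending to one, therefore,
$$\|J_XH\|_F^2\ge\Big\|\sum_iV_ih_i\Big\|_F^2\ge\Big(\frac13-o(1)\Big)\|H\|_F^2\quad\text{for all }H,$$
and Theorem 5.1 applies. □

## 6 Conclusions

We have studied the least squares model (1.1) with as many terms as the rank. For orthogonal factors, its spurious local minimizers realize every real algebraic set defined over $\mathbb Z$ once the rank is large. So the classification known for one term has no simple analogue for $r$ terms. Nondegenerate spurious minimizers exist from rank 51 on, and they also exist for random tensors of almost the generic rank.

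Each nondegenerate minimizer attracts gradient descent with a sufficiently small step size from an open set. An initialization with everywhere positive density therefore fails with positive probability. We have not bounded this probability, and it may be very small. It also remains open whether 51 is the smallest rank at which spurious local minimizers occur for orthogonal factors.
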